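# A Counting Proof of the Assignment Convergence Theorem for Teams of Autonomous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the Assignment Convergence Theorem of Beaver and Malikopoulos. The theorem states that terminal times remain bounded in their decentralized protocol for sending $N$ agents to $M\ge N$ goals. An agent's terminal time is reset only when it is banned from a new goal, and this can happen at most $M$ times. This count replaces the original analysis of assignment sequences and energy costs. It also removes the hypotheses that the energy cost never increases and that the time parameters are large. We then show that the agents reach distinct goals within an explicit time, provided that their assignment problems and their speed- and control-limited trajectory problems remain feasible, and that arrived agents track their goals until banned.

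## 1. INTRODUCTION

### 1.1 Motivation

When agents choose places in a formation using only local information, two of them may choose the same place. Beaver and Malikopoulos [1] resolve such a conflict by permanently banning the losing agent from the contested goal and giving it $T$ units of time to reach another. Agents also revise their choices as their neighbors change. One must therefore rule out that an agent postpones its terminal time forever. This is the content of the Assignment Convergence Theorem [1, Theorem 1].

### 1.2 Related Work

The proof in [1] follows the sequence of goals assigned to one agent and separates finite, convergent, and periodic sequences. The last case is treated with the Bolzano–Weierstrass theorem, a chain of energy inequalities, and the spacing of the goals. It assumes that the energy needed to reach the assigned goal never increases, and two further results [1, Lemma 2 and Theorem 2] are devoted to that hypothesis. The conference paper [2] has the same argument with distance in place of energy. Bang et al. [3] invoke the theorem, without a new proof, for a variant with optimized arrival times, which we do not treat. We know of no other proof.

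Proving termination by counting irreversible rejections is a classical idea, familiar from the deferred acceptance algorithm of Gale and Shapley [4]. In robotic networks, Smith and Bullo [5] use permanently discarded targets to prove an assignment algorithm correct. We borrow their observation that agents heading for one target must come into conflict [5, Lemma 4.1]. Their correctness proof also uses the fact that an assigned target stays assigned, which we do not need. Finally, [1] itself uses the permanence of bans to end the negotiation at a single instant, and it states the bound $t^f_{i,\mathrm{initial}}+MT$ for finite assignment sequences.

Our contribution is to notice that this count, taken over the whole execution, proves the entire theorem. It gives (1) the conclusion of [1, Theorem 1], with the same constant and fewer hypotheses, and (2) a completion time for the whole team when its trajectories are feasible. No result from the cited papers is used in our proofs.

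### 1.3 Organization of This Paper

Section 2 recalls the model. Section 3 states the protocol and contains the complete proof of the theorem. Section 4 is a supplement on arrival at distinct goals, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We use the model of [1]. The agents are indexed by $\mathcal A=\{1,\dots,N\}$ and the goals by $\mathcal F=\{1,\dots,M\}$, with $N\le M$. Agent $i$ is a disk of radius $R>0$ that moves in $\mathbb R^2$ according to

$$
\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=\mathbf u_i,\qquad \|\mathbf v_i\|\le v_{\max},\qquad \|\mathbf u_i\|\le u_{\max}. \tag{1}
$$

Lower bounds on speed and control, which [1] also allows, do not affect our arguments. Agent $i$ starts at time $t_i^0$. Its *terminal time* $t_i^f$ is a variable of the protocol, with initial value $t^f_{i,\mathrm{initial}}>t_i^0$.

**Definition 1.** The *desired formation* consists of goal trajectories $\mathbf p_k^*(t)$, $k\in\mathcal F$, any two of which are more than $2R$ apart at all times.

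**Definition 2.** For a sensing horizon $h>2R$, the *neighborhood* of agent $i$ is
$$\mathcal N_i(t)=\{j\in\mathcal A:\|\mathbf p_i(t)-\mathbf p_j(t)\|\le h\}.$$

Neighbors exchange information exactly and without delay.

### 2.1 Preliminaries

The *unconstrained energy cost* $E_i^k(t)$ is the least value of $\int_t^{t_i^f}\|\mathbf u_i\|^2\,d\tau$ needed to match the position and velocity of goal $k$ at time $t_i^f$, ignoring collisions and the bounds in (1). *Priority* between agents is decided by neighborhood size, then by energy cost, and then by index. The values of the costs will play no role below. Of the priority rule, we need only that it orders the agents strictly at each step.

## 3. Optimal Goal Assignment

Each agent $i$ stores a *prescribed goal* $g_i\in\mathcal F$ and a *banned goal set* $\mathcal B_i\subseteq\mathcal F$, which is initially empty. We write the binary program of [1] in terms of injective maps.

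**Problem 1** (Goal Assignment). Agent $i$ minimizes $\sum_{j\in\mathcal N_i(t)}E_j^{w(j)}(t)$ over all injective maps $w:\mathcal N_i(t)\to\mathcal F$ with $w(j)\notin\mathcal B_j$ for every $j$. It then sets $g_i=w(i)$.

**Definition 3.** For a parameter $T>0$, the *assignment protocol* of [1, Section 3] consists of the following rules.

1. *Assignment.* Agent $i$ solves Problem 1 at the start and after each of its bans. It may also do so at other times, such as when its neighborhood changes.
2. *Banning.* If a neighbor of higher priority has the same prescribed goal, then $g_i$ is added to $\mathcal B_i$. Nothing is ever removed from $\mathcal B_i$.
3. *Terminal time.* If $\mathcal B_i$ grows at time $t$, then $t_i^f$ is reset to $t+T$. No other step changes $t_i^f$.

Whenever two neighbors share a goal, these steps are repeated at that instant until no two do. A *ban* of agent $i$ is a step at which $\mathcal B_i$ grows. Bans at the same instant are counted one after another.

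Rules 2 and 3 are Definition 7 and equation (21) of [1]. The following is Assumption 3 of that paper.

**Assumption 1.** Whenever agent $i$ solves Problem 1,
$$\Big|\mathcal F\setminus\bigcup_{j\in\mathcal N_i(t)}\mathcal B_j\Big|\ge|\mathcal N_i(t)|.$$

This assumption serves only to keep Problem 1 solvable. It provides an injection from $\mathcal N_i(t)$ into the goals from which no neighbor is banned. The feasible set is thus nonempty and finite, so it contains a minimizer.

Theorem 1 of [1] asserts that every $t_i^f$ has an upper bound if Assumption 1 holds, if $T$ and the initial terminal times are sufficiently large, and if the agents' trajectories never increase the unconstrained energy cost. We prove this without the last two hypotheses.

**Theorem 1** (Assignment Convergence). Under Assumption 1, for any $T>0$ and any initial terminal times, the following hold for every agent $i$ in every execution of the protocol.

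(a) Agent $i$ is banned at most $M$ times, and $t_i^f$ has an upper bound.

(b) If agent $i$ is banned only during its current operating interval $[t_i^0,t_i^f]$, then at all times
$$
t_i^f\le t^f_{i,\mathrm{initial}}+MT. \tag{2}
$$

*Proof.* Each ban adds a new element to $\mathcal B_i\subseteq\mathcal F$, and no element is ever removed. Hence agent $i$ is banned at most $M$ times. Only a ban changes $t_i^f$, so $t_i^f$ takes at most $M+1$ values and is bounded. This proves (a).

A ban at a time $t\le t_i^f$ replaces $t_i^f$ by $t+T\le t_i^f+T$. Thus each of the at most $M$ changes raises $t_i^f$ by at most $T$, which proves (b). ∎

Part (a) contains the statement of [1, Theorem 1]. Part (b) gives the constant that appears in its proof. The condition in (b) is the setting of [1], where the dynamics and costs of agent $i$ are defined on $[t_i^0,t_i^f]$. In that setting, (1) and (2) also recover the energy estimate that follows the theorem in [1]:
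$$
\frac12\int_{t_i^0}^{t_i^f}\|\mathbf u_i\|^2\,dt\le\frac12\,u_{\max}^2\big(t^f_{i,\mathrm{initial}}+MT-t_i^0\big).
$$

**Remark 1.** Most of the original proof concerns an agent that changes goals infinitely often. This case needs no separate treatment, because a change of goal without a ban leaves $t_i^f$ untouched. Theorem 1 therefore covers all assignment sequences, including those that are neither convergent nor periodic.

**Remark 2.** The repetition in Definition 3 always stops. Each pass that finds a conflict bans some agent from a goal that was not yet in its banned set, and there are at most $NM$ bans in total.

## 4. Optimal Trajectory Generation

The proof of the Assignment Convergence Theorem is complete. In this section, we add hypotheses on the motion and deduce that the agents actually arrive at distinct goals.

**Problem 2** (Trajectory Generation). From its state at time $t<t_i^f$, agent $i$ minimizes $\frac12\int_t^{t_i^f}\|\mathbf u_i\|^2\,d\tau$ subject to (1), to keeping a distance of at least $2R$ from agents of higher priority, and to
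$$\mathbf p_i(t_i^f)=\mathbf p^*_{g_i}(t_i^f),\qquad \mathbf v_i(t_i^f)=\dot{\mathbf p}^*_{g_i}(t_i^f).$$

We must also say what an agent does after its terminal time, since another agent may later contest its goal.

**Assumption 2.** The execution starts at a common time $t^0$ and is defined, with motion obeying (1), for all $t\ge t^0$. While $t<t_i^f$, agent $i$ follows a feasible trajectory of Problem 2 for its current goal and terminal time. Once it has reached its goal at time $t_i^f$, it keeps and tracks that goal until it is banned. Rules 2 and 3 continue to apply to it.

The feasibility requirement corresponds to the hypothesis of [1, Theorem 2], with the speed and control limits included. Agents that have arrived may be given arbitrary costs in their neighbors' instances of Problem 1. Below, the value of a variable at time $t$ is its value after all protocol steps at that instant.

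First, we show that an agent cannot keep changing goals as its terminal time approaches.

**Lemma 1** (Final Approach). Under Assumption 2, suppose that $t_i^f=d$ throughout $[s,d)$, where $0<d-s\le R/v_{\max}$. Then $g_i$ is constant on $[s,d)$, and agent $i$ has the position and velocity of that goal at time $d$.

*Proof.* For $t\in[s,d)$, the trajectory being followed reaches goal $g_i(t)$ at time $d$ and obeys (1). Therefore
$$
\|\mathbf p^*_{g_i(t)}(d)-\mathbf p_i(t)\|\le v_{\max}(d-t),\qquad
\|\dot{\mathbf p}^*_{g_i(t)}(d)-\mathbf v_i(t)\|\le u_{\max}(d-t). \tag{3}
$$
We also have $\|\mathbf p_i(t)-\mathbf p_i(s)\|\le v_{\max}(t-s)$. Hence $\mathbf p^*_{g_i(t)}(d)$ lies in the closed disk of radius $R$ about $\mathbf p_i(s)$. By Definition 1, this disk contains at most one goal at time $d$, so $g_i$ is constant on $[s,d)$. Letting $t\uparrow d$ in (3) gives the second claim. ∎

Next, we apply the count of Theorem 1 to the whole team.

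**Theorem 2** (Arrival at Distinct Goals). Under Assumptions 1 and 2, there is a time
$$
t^*\le \bar D:=\max_{i\in\mathcal A}t^f_{i,\mathrm{initial}}+NMT
$$
from which on the prescribed goals are constant and pairwise distinct, and $\mathbf p_i(t)=\mathbf p^*_{g_i}(t)$ for every $i\in\mathcal A$.

*Proof.* Let $D(t)$ be the largest terminal time at time $t$. By Theorem 1(a) there are at most $NM$ bans, so $D$ is a right-continuous step function with finitely many jumps. Hence there is a first time $t^*$ with $D(t^*)\le t^*$.

At time $t^*$, every agent has reached its current terminal time. By Lemma 1 and Assumption 2, every agent is then at its prescribed goal. Two agents with the same goal would be at the same point and hence neighbors, which Definition 3 excludes. The goals are therefore distinct. A first ban after $t^*$ would require a shared goal, but no agent changes its goal before that ban. Thus there are no further bans, and the agents track these distinct goals forever.

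It remains to bound $t^*$. Just before any ban, at a time $t\le t^*$, we have $D\ge t$. For the first ban at that instant, this follows from the minimality of $t^*$, or from the initial values if $t=t^0$. For later bans at that instant, Rule 3 has already made $D\ge t+T$. A ban therefore leaves the largest terminal time at most $\max\{D,t+T\}\le D+T$. Since there are at most $NM$ bans, $D(t)\le\bar D$ for all $t$. In particular $D(\bar D)\le\bar D$, and so $t^*\le\bar D$. ∎

## 5. Conclusion

The Assignment Convergence Theorem follows from two rules of the protocol: bans are permanent, and only a ban changes a terminal time. Neither energy monotonicity nor large time parameters are needed for the bound. Under the additional motion hypotheses of Assumption 2, the same count bounds the time at which the agents occupy distinct goals. We have not addressed which initial states and parameters guarantee Assumptions 1 and 2. That question depends on the costs and the geometry, and it is a natural direction for further work.
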